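# EXACT MINIMAX ESTIMATION OVER TRIEBEL BODIES

Claude

*Autonomous unpublished manuscript*

We study the recovery of a function from noisy samples when its wavelet coefficients lie in a Triebel body. Donoho and Johnstone obtained the minimax rate for these classes, but the exact asymptotic risk only when $p=q$, where the body is of Besov type. We find the exact asymptotic risk among all estimators, for all $p$ and $q$, with a polynomially small relative error. The constant is the value of a Bayes problem on the infinite dyadic tree. When $p\ne q$ and $p<\infty$, this constant cannot be attained by scalar shrinkage, by any level-by-level method, or by any rule that links only a bounded number of neighboring resolution levels. Rules acting on subtrees approach it exponentially fast in their depth.

**Contents**

1. Introduction
2. Wavelets and Triebel bodies
3. Estimation in sequence space
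4. Minimax estimation over Triebel bodies
5. Estimators of bounded range
6. Passage to the sampling model
7. Discussion

Appendix

## 1. Introduction

A function $f$ on $[0,1]$ is observed at equally spaced points,

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n, \tag{1}$$

with independent standard normal errors $z_i$. For a class $\mathcal F$ of functions, the minimax risk is

$$\tilde{\mathcal R}(n,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_{L^2}^2 .$$

Donoho and Johnstone (1998), hereafter [DJ98], proved that this risk has order $n^{-2\alpha/(2\alpha+1)}$ on balls of the Besov spaces $B^\alpha_{p,q}$ and the Triebel spaces $F^\alpha_{p,q}$. For Besov balls with $p\le q$, their Theorem 1 also gives the exact constant, which is periodic in $\log n$ and is attained by shrinking wavelet coefficients one at a time. In the white noise model, Zhang (2005) settled the remaining Besov cases, using a single estimator that treats each resolution level separately.

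The Triebel scale contains the Sobolev spaces $W^m_p=F^m_{p,2}$, $1<p<\infty$. For $p\neq q$, the only exact result known to us is that of Johnstone (1994), which restricts the class of estimators. The unrestricted problem is left open in Sections 7 and 11.1.1 of [DJ98]. We solve it for the balls, and under the hypotheses, of their Theorem 1.

**THEOREM 1.** *Let $\mathcal F(C)$ be a ball of $F^\alpha_{p,q}$, as defined in Section 2, where $1\le p,q\le\infty$ and $\alpha>1/p$, or $\alpha=p=q=1$. Put $r=2\alpha/(2\alpha+1)$ and $N=(C\sqrt n/\sigma)^{2/(2\alpha+1)}$. For some $\kappa>0$,*

$$\tilde{\mathcal R}(n,\mathcal F(C))=\gamma(\log_2N)\,C^{2(1-r)}(\sigma^2/n)^r\,\bigl(1+O(n^{-\kappa})\bigr),$$

*where $\gamma$ is the continuous, positive function of period one given by (5) below.*

The formula has the same shape as in the Besov case, but the estimators that attain it are different. Say that an estimator has *range $D$* if it estimates each coefficient at level $j$ from the data at levels $j-D,\dots,j+D$. It may use those data, at all positions, in any way. Theorem 3 below gives the following dichotomy.

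**COROLLARY 1.** *In the white noise model, for a Triebel body with $p<\infty$ and $\alpha>(1/p-1/2)_+$, estimators of a fixed finite range can be asymptotically minimax if and only if $p=q$.*

The reason is that a Triebel norm charges for a coefficient according to the other coefficients above the same point. Beneath a large coarse coefficient, fine coefficients are cheap if $p<q$ and expensive if $p>q$. A prior can exploit this in a way that an estimator of bounded range cannot see.

Sections 2 and 3 set up the sequence problem and state its solution. Section 4 evaluates the minimax risk, Section 5 treats bounded range, and Section 6 returns to model (1). Section 7 discusses limitations and earlier work. Auxiliary facts are proved in the Appendix.

## 2. Wavelets and Triebel bodies

Let $\mathcal I$ be the tree of dyadic subintervals of $[0,1)$. An interval of length $2^{-j}$ has *level* $j$. As in [DJ98], wavelet coefficients are indexed by $\mathcal I$ together with one extra index of level $-1$, regarded as containing every point. Put $\beta=\alpha+1/2$. For $I$ of level $j$, set

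$$u_I=2^{j\beta}|\theta_I|,\qquad S(t)=\|(u_I)_{I\ni t}\|_{\ell_q},\qquad \|\theta\|=\|S\|_{L^p[0,1]}. \tag{2}$$

The *Triebel body* is $\Phi(C)=\{\theta:\|\theta\|\le C\}$. The ball $\mathcal F(C)$ consists of the functions with coefficients in $\Phi(C)$; this is definition (48) of [DJ98].

Write $u_j(t)=u_I$ for the level-$j$ interval $I\ni t$. Then $\|u_j\|_{L^p}\le\|\theta\|$. Let $\alpha'=\alpha-(1/p-1/2)_+$. Comparison of $\ell_p$ and $\ell_2$ norms gives, when $\alpha'>0$,

$$\sum_{j\ge J}\|\theta_j\|_2^2\le KC^22^{-2J\alpha'},\qquad\theta\in\Phi(C), \tag{3}$$

where $\theta_j$ is the vector of level-$j$ coefficients. The letter $K$ denotes constants depending only on $\alpha,p,q$ and the basis.

We use a $C^1$ basis of Cohen, Daubechies and Vial (1993). Only the following properties are needed, and only for Section 6. The wavelets $\psi_{jk}$ and scaling functions $\phi_{jk}$ are supported within $K2^{-j}$ of $k2^{-j}$, and their suprema and total variations are at most $K2^{j/2}$. For large $J$, the $2^J$ functions $\phi_{Jk}$ form an orthonormal basis of the span $\mathcal V_J$ of the levels below $J$.

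## 3. Estimation in sequence space

In Sections 3–5 we assume only that

$$0<p,q\le\infty,\qquad\alpha>(1/p-1/2)_+ .$$

Equivalently, $\beta(p\wedge2)>1$. We observe

$$y_I=\theta_I+\varepsilon z_I \tag{4}$$

with independent standard normal $z_I$, and the loss is $\|\hat\theta-\theta\|_2^2$. Let $\mathcal R_D(\varepsilon,C)$ be the minimax risk over $\Phi(C)$ among estimators of range $D$. The value $D=\infty$ means no restriction, and then we omit the subscript.

To describe the constant, let $\mathbb T$ be the tree of all dyadic subintervals of $[0,\infty)$, with levels $j\in\mathbb Z$. The *flip* at $P\in\mathbb T$ exchanges the two halves of $P$ by translation, carrying their subintervals along. A law $\mu$ of an array $(\theta_I)_{I\in\mathbb T}$ is *invariant* if every flip preserves it. Define $u_I$ and $S(t)$ as in (2), and observe (4) with $\varepsilon=1$. Let

$$m_j(\mu)=\operatorname{mmse}(\theta_I\mid y)$$

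be the least mean squared error for a coefficient of level $j$. It equals $E\operatorname{Var}(z_I\mid y)$, so it is at most 1. Under an invariant law, $m_j$ does not depend on the choice of $I$, and the law of $S(t)$ does not depend on $t$. Define

$$\gamma(x)=2^{-x}\max\Big\{\sum_{j\in\mathbb Z}2^jm_j(\mu):\ \mu\text{ invariant},\ \|S(0)\|_{L^p(\mu)}\le2^{\beta x}\Big\}. \tag{5}$$

**THEOREM 2.** *The maximum in (5) is attained, and $\gamma$ is continuous, positive and of period one. If $N=(C/\varepsilon)^{1/\beta}\ge2$, then*

$$-K\sqrt{N\log N}\ \le\ \varepsilon^{-2}\mathcal R(\varepsilon,C)-\gamma(\log_2N)\,N\ \le\ 1.$$

*For $p=\infty$ the left side may be replaced by $-1$.*

**THEOREM 3.** *Let $p<\infty$ and $p\ne q$. There is $\kappa>0$ such that, for every finite $D$,*

$$1<\liminf_{\varepsilon\to0}\frac{\mathcal R_D(\varepsilon,C)}{\mathcal R(\varepsilon,C)}\le\limsup_{\varepsilon\to0}\frac{\mathcal R_D(\varepsilon,C)}{\mathcal R(\varepsilon,C)}\le1+K2^{-\kappa D}.$$

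For $p=q$, Theorems 3–5 of [DJ98] give $\mathcal R_0\sim\mathcal R$. Corollary 1 follows.

## 4. Minimax estimation over Triebel bodies

The proof of Theorem 2 has four steps.

1. Impose the norm constraint only in mean (Section 4.1).
2. Show that the relaxed risk is within 1 of an exactly self-similar function (Section 4.2).
3. Bound the effect of the relaxation (Section 4.3).
4. Identify the self-similar function with (5) (Section 4.4).

Let $R_D(c)$ be the minimax risk with unit noise and radius $c$, with level $-1$ deleted. The deleted coefficient can be fixed at zero, or estimated by its observation. Hence

$$R_D(C/\varepsilon)\le\varepsilon^{-2}\mathcal R_D(\varepsilon,C)\le R_D(C/\varepsilon)+1. \tag{6}$$

Until Section 6 the noise has unit variance, level $-1$ is deleted from $\mathcal I$-indexed arrays, and $N=c^{1/\beta}$.

**4.1. Minimax Bayes estimation.** For a prior $\pi$, the Bayes risk among rules of range $D$ is

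$$B_D(\pi)=\sum_j\sum_{I\text{ of level }j}\operatorname{mmse}(\theta_I\mid y_{[j-D,j+D]}),$$

where $y_{[a,b]}$ denotes the data at levels $a,\dots,b$. It is concave in $\pi$. Multiplying $\theta$ by $a\ge1$ multiplies $B_D$ by at most $a^2$, since noise can be added to the data. Set

$$V_D(c)=\sup\{B_D(\pi):(E_\pi\|\theta\|^p)^{1/p}\le c\},$$

with the essential supremum if $p=\infty$. The relaxation of [DJ98] constrains only the marginal moments of the coefficients. This one retains their dependence across levels.

We use the minimax theorem in the same form as Section 4.3 of [DJ98] [see Le Cam (1986)]: over a convex set of priors, the minimax integrated risk equals the supremum of the Bayes risks. In particular $R\le V$, with equality if $p=\infty$. We also need three facts about Gaussian Bayes problems.

**[B1]** Let $b(\nu)$ be the Bayes risk of a scalar prior $\nu$. Let $\rho(t)$ be its supremum over priors with $p$th moment at most $t^p$. Fix $s$ with $1/\beta<s<p\wedge2$. By (24) and (25) of [DJ98], which come from Donoho and Johnstone (1994), $\rho(t)\le\min(1,Kt^s)$. By concavity of $b$, level $j$ contributes at most $2^j\rho(c2^{-j\beta})$ to $B_D(\pi)$ when $\pi$ is feasible for $V_D(c)$. Moreover,

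$$\sum_{j>J}2^j\rho(c2^{-j\beta})\le KN(N2^{-J})^{\beta s-1}. \tag{7}$$

**[B2]** The scalar Bayes rule is $\delta_\nu(y)=y+(\log\nu*\varphi)'(y)$, where $\varphi$ is the standard normal density [see Brown (1971)]. Consequently $\delta_\nu$ determines $\nu$.

**[B3]** For a finite index set $A\ni I$, the quantity $\operatorname{mmse}(\theta_I\mid y_A)$ is continuous under weak convergence of priors. This is verified in the Appendix.

Call a prior *simple* if its coefficients are bounded and vanish outside finitely many levels. Simple priors suffice in the definition of $V_D$: delete fine levels using (7), then clip the remaining coefficients using [B3].

**4.2. Dyadic renormalization.**

**PROPOSITION 1.** *For $0\le D\le\infty$, the limit $W_D(c)=\lim_{h\to\infty}2^{-h}V_D(2^{\beta h}c)$ exists, and*

$$V_D\le W_D\le V_D+1,\qquad W_D(2^\beta c)=2W_D(c). \tag{8}$$

*The function $W_D$ is positive, nondecreasing and continuous on $(0,\infty)$. If $p<\infty$, then $w_D(x)=W_D(x^{1/p})$ is concave.*

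PROOF. Split $\theta$ into its root and two subtrees $\theta',\theta''$, each re-indexed by $\mathcal I$. By (2),

$$\|\theta\|^p\ge2^{\beta p}\,\frac{\|\theta'\|^p+\|\theta''\|^p}{2}, \tag{9}$$

with equality if the root coefficient vanishes. For $p=\infty$, use the corresponding maximum.

Taking a zero root and independent subtrees gives $V_D(2^\beta c)\ge2V_D(c)$. Conversely, let $\pi$ be feasible at radius $2^\beta c$, with subtree marginals $\pi',\pi''$. Estimating each subtree from its own data gives

$$B_D(\pi)\le1+B_D(\pi')+B_D(\pi'')\le1+2B_D\bigl((\pi'+\pi'')/2\bigr)\le1+2V_D(c).$$

So $2^{-h}V_D(2^{\beta h}c)$ increases with $h$, while $2^{-h}(V_D(2^{\beta h}c)+1)$ decreases. Both are finite by [B1]. This proves existence and (8).

Positivity and monotonicity pass from $V_D$ to $W_D$. So does the bound $V_D(ac)\le a^2V_D(c)$ for $a\geq 1$, which gives continuity. Concavity follows by mixing priors. ∎

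Thus $W(c)/N$ is a continuous, positive, periodic function of $\log_2N$. In particular $W(c)\asymp N$. For $p<\infty$, concavity also gives

$$w_D(x+t)\le w_D(x)(1+t/x),\qquad x>0,\ t\ge0. \tag{10}$$

**4.3. Asymptotic equivalence, with a remainder.** We pass from a constraint in mean to a hard constraint by revealing the approximate norm to the statistician. The following lemma bounds the value of that information.

**LEMMA 1.** *Let $\pi$ be simple, let $Q$ be an integer-valued function of $\theta$ with entropy $H$, and let $0<\eta<1$. For some $\lambda\in[1-\eta,1]$,*

$$B(\pi)\le\lambda^{-1}E\,B\bigl(\mathcal L(\sqrt\lambda\,\theta\mid Q)\bigr)+2H/\eta .$$

**PROPOSITION 2.** *If $p<\infty$ and $N\ge2$, then $0\le W(c)-R(c)\le K\sqrt{N\log N}$.*

PROOF. Put $x=c^p$ and $F(x)=R(x^{1/p})$. Let $\bar F$ be the least concave majorant of $F$ on $[0,\infty)$. It is nondecreasing, and $F\le\bar F\le w$.

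We first compare $w$ with $\bar F$. Let $\pi$ be simple with $E\|\theta\|^p\le x(1-1/N)$, and put $Q=\lceil N\|\theta\|^p/x\rceil$. Then $EQ\le N$. The geometric law maximizes entropy for a given mean, so $H\le1+\log(1+N)$. Given $Q$, we have $\|\sqrt\lambda\,\theta\|^p\le xQ/N$. Lemma 1 and Jensen's inequality yield

$$B(\pi)\le(1-\eta)^{-1}\bar F(x)+2H/\eta .$$

By (8) and concavity, the supremum of the left side over such $\pi$ is at least $(1-1/N)w(x)-1$. Take $\eta=\frac12\sqrt{(\log N)/N}$ and use $w(x)\le KN$. We obtain

$$w(x)-\bar F(x)\le Ke(x),\qquad e(x)=\sqrt{(N+2)\log(N+2)},\quad N=x^{1/(\beta p)}. \tag{11}$$

This also holds for $N<2$, where $w$ is bounded.

It remains to remove the concave majorant. Let $\Lambda=2^{\beta p}$, and note that $\Lambda>2$. Minimax risks add over products, so the equality case of (9) gives

$$F\bigl(\Lambda(x_1+x_2)/2\bigr)\ge F(x_1)+F(x_2).$$

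Put $d(x)=\sup_{[0,x]}(w-F)$. Let $\ell$ be a chord of $F$ with endpoints $x_-\le x\le x_+$. Let $x_1$ be the endpoint nearer to $x$, and let $x_2=2x-x_1$. Then $x_2\in[x_-,x_+]$ and $x_2\le2x$. Concavity of $w$ gives $w(x_2)\ge\ell(x_2)$. Therefore

$$F(\Lambda x)\ge\ell(x_1)+\ell(x_2)-d(2x)=2\ell(x)-d(2x).$$

The supremum of $\ell(x)$ over chords is $\bar F(x)$, and $w(\Lambda x)=2w(x)$. With (11), this gives $(w-F)(\Lambda x)\le Ke(x)+d(2x)$. Since $e$ and $d$ are nondecreasing,

$$d(x)\le Ke(x)+d(2x/\Lambda).$$

Iterate until the argument is at most 1, where $d\le w(1)$. The arguments decrease geometrically, so the sum is at most $K\sqrt{N\log N}$. ∎

**4.4. A least favorable law on the infinite tree.** Let $\mathbb T_h$ be the subtree with root $[0,2^h)$. Re-indexing it by $\mathcal I$ multiplies each $u_I$ by $2^{\beta h}$. By (8), every prior $\pi$ on $\mathbb T_h$ therefore satisfies

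$$2^{-h}B_D(\pi)\le W_D\Bigl(\Bigl(2^{-h}E\int_0^{2^h}S^p\,dt\Bigr)^{1/p}\Bigr), \tag{12}$$

with the usual reading for $p=\infty$.

Let $\mathcal P(c)$ be the set of invariant laws with $\|S(0)\|_{L^p}\le c$. Restriction to $\mathbb T_h$ decreases $S$ and discards data. Letting $h\to\infty$ in (12), we find for $\mu\in\mathcal P(c)$ that

$$\sum_{j\in\mathbb Z}2^j\operatorname{mmse}(\theta_{I_j}\mid y_{[j-D,j+D]})\le W_D(c), \tag{13}$$

where $I_j$ is any interval of level $j$.

**PROPOSITION 3.** $W(c)=\max_{\mu\in\mathcal P(c)}\sum_j2^jm_j(\mu)$.

PROOF. By (13), it suffices to find $\mu\in\mathcal P(c)$ whose sum is at least $W(c)$. Choose simple priors $\pi_h$, feasible at radius $2^{\beta h}c$, with $2^{-h}B(\pi_h)\to W(c)$. Average $\pi_h$ over the finite group of permutations that flips induce on its active levels. This preserves feasibility and does not decrease $B$.

Place independent copies on the subtrees of $\mathbb T$ rooted at level $-h$, and put zero at coarser levels. The resulting law $\mu_h$ belongs to $\mathcal P(c)$, and $\sum_j2^jm_j(\mu_h)\to W(c)$.

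The moment constraint makes each coordinate tight. A subsequence therefore converges weakly, in the product topology, to an invariant law $\mu$. Since $S(0)$ is lower semicontinuous, $\mu\in\mathcal P(c)$.

By martingale convergence, $m_j$ is the infimum of $\operatorname{mmse}(\theta_I\mid y_A)$ over finite $A\ni I$. It is thus upper semicontinuous, by [B3]. Also $2^jm_j(\mu_h)\le2^j\rho(c2^{-j\beta})$, which is summable over $\mathbb Z$. The reverse Fatou lemma gives $\sum_j2^jm_j(\mu)\ge W(c)$. ∎

Hence $\gamma(x)=2^{-x}W(2^{\beta x})$. Theorem 2 follows from (6) and Propositions 1–3. For $p=\infty$, use $R=V$ in place of Proposition 2.

## 5. Estimators of bounded range

We now prove Theorem 3. Throughout this section $p<\infty$.

**5.1. Subtree rules are nearly minimax.** Put $d=\lfloor D/2\rfloor$, $j_0=\lfloor\log_2N\rfloor$ and $k=j_0-d$, with $N$ large enough that $k\ge0$. Divide the levels into three groups.

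- At levels below $k$, use the raw data. The risk is less than $2^k$.
- Levels $k,\dots,j_0+d$ form $2^k$ finite subtrees. For $\theta\in\Phi(c)$, iteration of (9) shows that the empirical distribution of these subtrees is feasible for $V(2^{-k\beta}c)$. Apply to every subtree the same rule, minimax over feasible priors on a subtree of this depth. The total risk is at most $2^kV(2^{-k\beta}c)\le W(c)$.
- At each finer level $j$, apply the scalar minimax rule for $\rho(c2^{-j\beta})$ to every coefficient. The risk is bounded by (7).

This estimator has range at most $D$. Its maximum risk is at most

$$W(c)+KN\bigl(2^{-d}+2^{-(\beta s-1)d}\bigr).$$

Together with Theorem 2, this proves the upper bound in Theorem 3.

**5.2. Reduction to the renormalized problem.** We claim that

$$\liminf_{c\to\infty}R_D(c)/W_D(c)\ge1. \tag{14}$$

Fix $c$ and $\eta>0$. By Proposition 1 there is a simple prior $\pi$ on some $\mathbb T_d$ with

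$$2^{-d}E\int_0^{2^d}S^p\,dt<c^p,\qquad2^{-d}B_D(\pi)\ge W_D(c)-\eta .$$

Fill $\mathbb T_h$ with $2^{h-d}$ independent copies, with zeros above them. By the law of large numbers, the re-indexed array lies in $\Phi(2^{\beta h}c)$ with probability tending to 1.

Given an estimator of range $D$, project each of its coordinates onto the convex hull of the support of that coordinate's prior. This preserves the range and does not increase the loss under the prior. The resulting loss is at most $2^h$ times a constant depending on $\pi$. It follows that

$$R_D(2^{\beta h}c)\ge2^h\bigl(W_D(c)-\eta-o(1)\bigr).$$

Every sequence of radii tending to infinity has a subsequence of the form $2^{\beta h_n}c_n$ with $c_n\to c_*>0$. Apply the last bound with $c<c_*$, use monotonicity of $R_D$, and let $c\uparrow c_*$ and $\eta\downarrow0$. This proves (14).

The ratio $W_D/W$ is at least 1, continuous, and periodic in $\log c$. It therefore remains to prove that

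$$W_D(c)>W(c)\qquad\text{for every }c>0. \tag{15}$$

**5.3. Coarse coefficients are sometimes large.** Fix $c$ and a maximizer $\mu$ in Proposition 3. Let $\nu_I$ be the conditional law of $\theta_I$ given all the data except $y_I$. Then $m_j(\mu)=Eb(\nu_I)$.

We shall perturb $\mu$ by rare shifts. For a scalar prior $\nu$, let $\nu^L$ be its translate by $L$, and put

$$G_\eta(\nu,L)=b\bigl((1-\eta)\nu+\eta\nu^L\bigr)-b(\nu),\qquad\Gamma(\nu,L)=\liminf_{\eta\downarrow0}G_\eta(\nu,L)/\eta .$$

**LEMMA 2.** *For $L\ne0$ we have $G_\eta(\nu,L)\ge0$ and $\Gamma(\nu,L)>0$. If $\nu$ is supported in $[-A,A]$, then $\Gamma(\nu,3A)\ge A^2-1$.*

Suppose that $L\chi_I$ is added to $\theta_I$ for each $I$ in a fixed set. Here the $\chi_I$ are independent Bernoulli$(\eta)$ variables, independent of $\theta$. Revealing all the $\chi$'s except the one at the coefficient being estimated proves the following.

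**[S]** No coefficient's mmse decreases. The mmse of each $I$ in the set increases by at least $EG_\eta(\nu_I,L)$.

For $P$ of level $k$, put $A_P=2^{k\beta}\sup\{|x|:x\in\operatorname{supp}\nu_P\}$.

**PROPOSITION 4.** *For each $a>0$, $\Pr(A_P\le a)\to0$ as $k\to-\infty$.*

PROOF. Apply [S] to all of level $k$, with $L=3a2^{-k\beta}$. The new law is invariant and has $ES(0)^p\le c^p+K\eta(c^p+a^p)$. By Proposition 3 and (10),

$$2^kEG_\eta(\nu_P,L)\le K\eta\,W(c)(1+a^p/c^p).$$

Divide by $\eta$, and use Fatou's lemma and Lemma 2. This gives

$$2^k(a^22^{-2k\beta}-1)\Pr(A_P\le a)\le KW(c)(1+a^p/c^p).$$

Since $2\beta>1$, the factor multiplying the probability tends to infinity. ∎

**5.4. Bounded range is not enough.** Suppose, contrary to (15), that $W_D(c)=W(c)$. We show that the large coarse coefficients of Proposition 4 then allow the prior to gain risk at an arbitrarily small price.

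*Step 1: distant levels are conditionally independent.* Each term of (13) is at least $2^jm_j(\mu)$, and these lower bounds sum to $W(c)=W_D(c)$. So equality holds term by term. For $P$ of level $k$, this means that

$$E[z_P\mid y]=E[z_P\mid y_{[k-D,k+D]}].$$

Let $Z_P$ consist of $y_{[k-D,k+D]}$ with $y_P$ removed. The last identity says that the Bayes rules of $\nu_P$ and of $\mathcal L(\theta_P\mid Z_P)$ agree at $y_P$ almost surely. Given the other data, $y_P$ has a positive density. The two continuous rules therefore agree everywhere, and [B2] gives $\nu_P=\mathcal L(\theta_P\mid Z_P)$.

Let $A$ be a finite set of intervals with levels greater than $k+D$. Let $\Xi$ be a bounded function of $(\theta_P,Z_P)$ with $E[\Xi\mid Z_P]=0$. For every vector $t$,

$$0=E[\Xi e^{it\cdot y_A}]=e^{-|t|^2/2}E[\Xi e^{it\cdot\theta_A}].$$

Uniqueness of Fourier transforms now gives

$$\mathcal L\bigl(\theta_P\mid Z_P,(\theta_l)_{l>k+D}\bigr)=\nu_P. \tag{16}$$

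*Step 2: a perturbation that looks independent at range $D$.* Since $W(c)>0$, some coefficient is nonzero with positive probability. Fix a level $j$ and $L\ne0$ such that

$$\Pr(|\theta_I+L|<|\theta_I|)>0\qquad\text{for }I\text{ of level }j.$$

Put $\Gamma_0=E\Gamma(\nu_I,L)$. By Lemma 2, $\Gamma_0>0$.

Let $k<j-3D$. List the intervals of level $k$ from left to right as $P_1,P_2,\dots$, and let $I_i$ be the leftmost level-$j$ subinterval of $P_i$. Let $\Delta_i$ be the change in $\int_{I_i}S^p\,dt$ caused by adding $L$ to $\theta_{I_i}$. It is integrable, and its law depends on neither $i$ nor $k$.

Let $\vartheta$ denote the coefficients at levels $j-2D,\dots,j+2D$. Generate auxiliary data $y^*=\theta+z^*$, with fresh standard normal noise used only to construct a prior. Put

$$\mathcal G_i=\sigma(\vartheta,y^*_{P_1},\dots,y^*_{P_{i-1}}).$$

Call $(g_i)$ *admissible* if the $g_i$ are nonnegative and uniformly bounded, $g_i$ is $\mathcal G_{i+1}$-measurable, and $E[g_i\mid\mathcal G_i]=1$. We claim that every admissible sequence satisfies

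$$\sup_iE[g_i\Delta_i]\ge c^p\,\Gamma_0/W(c). \tag{17}$$

The right side is positive and does not depend on $k$.

To prove this, take $\eta$ small. Given $(\theta,z^*)$, draw independent $\chi_i\sim\text{Bernoulli}(\eta g_i)$, and form $\theta'$ by adding $L\chi_i$ to each $\theta_{I_i}$. For $e_1,\dots,e_n\in\{0,1\}$, successive conditioning on $\mathcal G_n,\dots,\mathcal G_1$ gives

$$E\Bigl[\prod_{i\le n}(\eta g_i)^{e_i}(1-\eta g_i)^{1-e_i}\Bigm|\vartheta\Bigr]=\prod_{i\le n}\eta^{e_i}(1-\eta)^{1-e_i}.$$

Thus the $\chi_i$ are independent Bernoulli$(\eta)$ variables, jointly independent of $\vartheta$.

A window of $2D+1$ consecutive levels either misses level $j$ or lies among the levels of $\vartheta$. On every such window, then, $\theta'$ has the law it would have if $\chi$ were independent of all of $\theta$. The quantity $B_D$ depends only on these window laws. By [S], the law $\pi'_h$ of $\theta'$ on $\mathbb T_h$ satisfies, for $h\ge-k$,

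$$2^{-h}B_D(\pi'_h)\ge\sum_{l\ge-h}2^lm_l(\mu)+2^kEG_\eta(\nu_I,L).$$

Let $\xi$ be the positive part of the left side of (17). For $\theta'$, the mean of $2^{-h}\int_0^{2^h}S^p\,dt$ is at most $c^p+2^k\eta\xi$. Apply (12) and (10), use $W_D(c)=W(c)$, and let $h\to\infty$. We obtain

$$EG_\eta(\nu_I,L)\le\eta\,\xi\,W(c)/c^p .$$

Fatou's lemma proves (17).

*Step 3: placing the shifts beneath large coefficients.* Let $a>0$ and $0<\tau<1/2$. Put $X_P=\nu_P\{x:2^{k\beta}|x|>2a\}$, with $\nu_P$ computed from $y^*$. By Proposition 4, we can choose $k<j-3D$ and then $\omega>0$ so that $\Pr(X_P<2\omega)\le\tau/2$.

The field $\mathcal G_i$ is contained in the conditioning field of (16) for $P_i$ and the data $y^*$. Hence $\Pr(u_{P_i}>2a\mid\mathcal G_i)=E[X_{P_i}\mid\mathcal G_i]$. Define

$$E_i=\{\Pr(u_{P_i}>2a\mid\mathcal G_i)\ge\omega\}.$$

Off $E_i$ we have $\Pr(X_{P_i}<2\omega\mid\mathcal G_i)>1/2$. Markov's inequality gives $\Pr(E_i^c)\le\tau$.

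Let $H_i=\{|y^*_{P_i}|>M\}$ and $a'=a2^{-k\beta}$, and let $\Psi$ be the upper tail of the standard normal law. The noise $z^*_{P_i}$ is independent of $\theta$ and $\mathcal G_i$ jointly. So on $E_i$,

$$\frac{\Pr(H_i,\ u_{P_i}<a\mid\mathcal G_i)}{\Pr(H_i\mid\mathcal G_i)}\le\frac{2\Psi(M-a')}{\omega\Psi(M-2a')}.$$

Fix $M$ so large that the right side is at most $\tau$. For any $\mathcal G_i$-measurable events $E_i'\subset E_i$, set

$$g_i=\frac{1_{H_i}}{\Pr(H_i\mid\mathcal G_i)}\ \text{ on }E_i',\qquad g_i=1\ \text{ elsewhere}.$$

This sequence is admissible, since $g_i\le1/\Psi(M)$. It satisfies

$$E[g_i1\{u_{P_i}<a\}\mid\mathcal G_i]\le\tau\qquad\text{on }E_i'. \tag{18}$$

*Step 4: the price can be made arbitrarily small.* Put $v=2^{j\beta}|\theta_{I_i}|$ and $v'=2^{j\beta}|\theta_{I_i}+L|$. These variables are $\mathcal G_i$-measurable and have finite $p$th moments. Their joint law depends on neither $i$ nor $k$. For $t\in I_i$, let $e(t)$ be the $\ell_q$ norm of $(u_l(t))_{l\ne j}$. Then $e(t)\ge u_{P_i}$, and

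$$\Delta_i=\int_{I_i}\bigl(\|(e(t),v')\|_q^p-\|(e(t),v)\|_q^p\bigr)\,dt .$$

Suppose first that $p<q$, allowing $q=\infty$. As $e$ runs from $0$ to $\infty$, the function $T(e)=\|(e,v')\|_q^p-e^p$ decreases from $(v')^p$ to $0$. Therefore

$$2^j\Delta_i\le T(a)+(v')^p1\{u_{P_i}<a\}.$$

Take $E_i'=E_i$. By (18),

$$2^jE[g_i\Delta_i]\le ET(a)+\tau E(v')^p+E[(v')^p1_{E_i^c}].$$

For large $a$ and small $\tau$, this is as small as we please, uniformly in $i$. That contradicts (17).

Suppose next that $p>q$. On $\{v'<v\}$, the function $T(e)=\|(e,v)\|_q^p-\|(e,v')\|_q^p$ is positive and increases to infinity. On that event, $2^j\Delta_i\le-T(a)1\{u_{P_i}\ge a\}$. Take $E_i'=E_i\cap\{v'<v\}$ and $\tau<\frac12\Pr(v'<v)$. By (18), for every $t>0$,

$$E[g_i\Delta_i]\le E|\Delta_i|-2^{-j-1}t\,\bigl(\Pr(v'<v,\ T(a)>t)-\tau\bigr).$$

Choosing first $t$ and then $a$ large makes the right side negative, uniformly in $i$. This again contradicts (17).

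Thus (15) holds, and Theorem 3 is proved. ∎

## 6. Passage to the sampling model

Section 8 of [DJ98], with details in Donoho and Johnstone (1999), compares models (1) and (4). The upper bound there is stated for coordinatewise rules, which do not suffice here, and no rate is stated. We follow the same plan of truncating and equalizing the noise, starting from a least squares fit.

Assume the hypotheses of Theorem 1. The wavelet series of each $f\in\mathcal F(C)$ then converges uniformly. Put

$$\varepsilon=\sigma/\sqrt n,\qquad m=2^J,\qquad\delta=m/n,\qquad\langle f,g\rangle_n=n^{-1}\sum_if(i/n)g(i/n).$$

Let $\Pi_J$ be the orthogonal projection onto $\mathcal V_J$. Let $G$ be the matrix with entries $\langle\phi_{Jk},\phi_{Jk'}\rangle_n$, and let $d_k=\langle\phi_{Jk},f-\Pi_Jf\rangle_n$. Let $e_f\in\mathcal V_J$ have coordinates $G^{-1}d$ in the basis $(\phi_{Jk})$. In these coordinates, the least squares fit from $\mathcal V_J$ is Gaussian with mean $\Pi_Jf+e_f$ and covariance $\varepsilon^2G^{-1}$.

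**LEMMA 3.** *There is $\zeta>0$ such that, for large $J$, small $\delta$ and $a=1+K\delta^\zeta$, the eigenvalues of $G^{-1}$ lie in $[a^{-2},a^2]$. Moreover, for all $f\in\mathcal F(C)$,*

$$\Pi_Jf+e_f\in\mathcal F(aC),\qquad\|e_f\|_{L^2}\le KCm^{-\alpha'}.$$

Note also that $\mathcal R$ is nondecreasing in both arguments, and $\mathcal R(a\varepsilon,aC)=a^2\mathcal R(\varepsilon,C)$.

**6.1. The lower bound.** Restrict $f$ to $\mathcal V_J\cap\mathcal F(C)=\Pi_J\mathcal F(C)$. Then $e_f=0$ and the fit is sufficient. It can be simulated from (4) at noise level $\varepsilon/a$ by adding Gaussian noise. By (3),

$$\tilde{\mathcal R}(n,\mathcal F(C))\ge a^{-2}\mathcal R(\varepsilon,C)-KC^2m^{-2\alpha'}.$$

**6.2. The upper bound.** Add Gaussian noise to the fit so that its covariance is $a^2\varepsilon^2$ times the identity. Supply pure noise at levels $j\ge J$. The result is model (4), at noise level $a\varepsilon$, for the function $\Pi_Jf+e_f\in\mathcal F(aC)$. Apply a minimax rule for that problem, and average over the added noise. Minkowski's inequality, (3) and Lemma 3 give

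$$\tilde{\mathcal R}(n,\mathcal F(C))^{1/2}\le a\,\mathcal R(\varepsilon,C)^{1/2}+KCm^{-\alpha'}.$$

**6.3. Proof of Theorem 1.** Since $\mathcal R\asymp n^{-r}$, the two bounds show that

$$\tilde{\mathcal R}/\mathcal R=1+O\bigl((m/n)^\zeta+n^{r/2}m^{-\alpha'}\bigr)$$

whenever the error term tends to zero. We have $\alpha'>r/2$, because $\alpha'=\alpha$ for $p\ge2$ and $\alpha'\ge1/2$ for $p<2$. Choose $m\asymp n^\lambda$ with $r/(2\alpha')<\lambda<1$. The error is then a negative power of $n$. Theorem 2 and the identity $\varepsilon^2N=C^{2(1-r)}\varepsilon^{2r}$ complete the proof. ∎

## 7. Discussion

**7.1. Refinements.** As in the Besov case, the constant is variational, and we have no closed form. By (8), however, $2^{-h}V(2^{\beta h}c)$ approximates $W(c)$ to within $2^{-h}$, and (7) controls truncation to finitely many levels.

Three questions are left open. We do not know whether the remainder in Theorem 2 has the right order for $p<\infty$. The proof of Theorem 3 gives no numerical value for the gap. Finally, that proof does not cover $p=\infty$.

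**7.2. Relation to other work.** The minimax Bayes method goes back to Pinsker (1980), and renormalization over a two-sided sequence of levels is due to [DJ98]. Problem (5) replaces their sequence of scalar priors by a law on the tree. The closest earlier exact results are those of Johnstone (1994), for a restricted class of estimators on Triebel bodies, and Zhang (2005), for all Besov bodies. Zhang also proves adaptation and gives remainder bounds.

Section 7 of [DJ98] leaves undecided whether their relaxed risk $\mathcal B$ is asymptotic to $\mathcal R$ on Triebel bodies with $p\ne q$; this is their relation (19). They show that $\mathcal B$ is attained by a coordinatewise rule, so $\mathcal B\ge\mathcal R_0$. By Theorem 3, the relation is false whenever $p\ne q$ and $p<\infty$.

Theorem 3 also applies to many methods in use. With known noise level, range zero includes SureShrink [Donoho and Johnstone (1995)], block thresholding [Cai (1999)], and the empirical Bayes rules of Johnstone and Silverman (2005) and Zhang (2005). Parent–child shrinkage, as in Şendur and Selesnick (2002), has range one. None of these attains the exact constant on the Sobolev bodies with $q=2$ and $p\ne2,\infty$. Tree models with dependence across all scales were proposed on empirical grounds by Crouse, Nowak and Baraniuk (1998). Theorem 3 gives a minimax reason for using such dependence.

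Two devices in the proofs have familiar sources. The passage from superadditivity to a variational formula over invariant laws is modeled on the thermodynamic limit [Ruelle (1969)]. Lemma 1 rests on the identity of Guo, Shamai and Verdú (2005), and its averaging over a small change of channel is in the spirit of Montanari (2008).

## APPENDIX

VERIFICATION OF [B3]. Let $\nu$ be the prior on $\mathbb R^A$, let $\varphi$ be the standard normal density there, and put $g=\nu*\varphi$. Then

$$\operatorname{mmse}(\theta_I\mid y_A)=1-\int(\partial_Ig)^2/g .$$

By Cauchy–Schwarz, the integrand is at most $\nu*(x_I^2\varphi)$. Under weak convergence of $\nu$, both the integrand and this majorant converge pointwise. The majorant always has integral 1, so the generalized dominated convergence theorem applies. ∎

PROOF OF LEMMA 1. Let $Y_\lambda=\sqrt\lambda\,\theta+z$ on the finitely many active coordinates. Let $M(\lambda)$ and $M_Q(\lambda)$ be the total mmse of $\theta$ given $Y_\lambda$ and given $(Y_\lambda,Q)$, respectively.

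For a random vector with finite second moment, Guo, Shamai and Verdú (2005) prove that the mutual information satisfies $\frac{d}{d\lambda}I(\theta;Y_\lambda)=M(\lambda)/2$. Applying this both unconditionally and given $Q$ yields

$$\int_0^1(M-M_Q)\,d\lambda=2\bigl(I(\theta;Y_1)-I(\theta;Y_1\mid Q)\bigr)=2I(Q;Y_1)\le2H.$$

The integrand is nonnegative, so it is at most $2H/\eta$ at some $\lambda\in[1-\eta,1]$. Finally, $B(\pi)=M(1)\le M(\lambda)$ and $M_Q(\lambda)=\lambda^{-1}EB(\mathcal L(\sqrt\lambda\,\theta\mid Q))$. ∎

PROOF OF LEMMA 2. Write $\mathsf r(\delta,\nu)$ for integrated risk, and let $\delta_\eta$ be the Bayes rule for the mixture. Since $\mathsf r(\delta_\eta,\nu)\ge b(\nu)$ and $b(\nu^L)=b(\nu)$,

$$G_\eta(\nu,L)\ge\eta\bigl(\mathsf r(\delta_\eta,\nu^L)-b(\nu)\bigr)\ge0.$$

As $\eta\to0$, $\delta_\eta\to\delta_\nu$ pointwise. Fatou's lemma gives $\Gamma(\nu,L)\ge\mathsf r(\delta_\nu,\nu^L)-b(\nu)$. If the right side vanished, $\delta_\nu$ would be the Bayes rule for $\nu^L$. Then [B2] would give $\nu=\nu^L$, which is impossible for a probability measure.

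If $\nu$ is supported in $[-A,A]$, then $|\delta_\nu|\le A$, while $\nu^{3A}$ is supported in $[2A,4A]$. Hence $\mathsf r(\delta_\nu,\nu^{3A})\ge A^2$. Since $b(\nu)\le1$, the last assertion follows. ∎

PROOF OF LEMMA 3. A Riemann sum on the grid differs from the integral by at most the total variation divided by $n$. So $G$ minus the identity is banded, with entries $O(\delta)$. Its operator norm on $\ell_2$ and on $\ell_p$ is $O(\delta)$. This gives the eigenvalue bound for any $\zeta\le1$, and shows that $G^{-1}$ is bounded on $\ell_p$.

For a vector $x$, put $|x|_j=2^{j(1/2-1/p)}\|x\|_p$. Thus $|\theta_j|_j=2^{-j\alpha}\|u_j\|_{L^p}$. For $j\ge J$, let $A_j$ have entries $\langle\phi_{Jk},\psi_{jk'}\rangle_n$, so that $d=\sum_{j\ge J}A_j\theta_j$. Put $\omega_j=2^j/n$.

The exact inner products vanish, so each entry of $A_j$ is at most $K2^{(J+j)/2}/n$ in absolute value. A column has $O(1)$ nonzero entries, and a row has $O(2^{j-J})$. Absolute row sums are also at most $K2^{(j-J)/2}$, because

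$$\sum_{k'}|\psi_{jk'}|\le K2^{j/2},\qquad\langle|\phi_{Jk}|,1\rangle_n\le K2^{-J/2}.$$

Hence the absolute column sums are at most $K2^{(J-j)/2}\omega_j$, and the absolute row sums are at most $K2^{(j-J)/2}\min(\omega_j,1)$. Interpolating between $\ell_1$ and $\ell_\infty$ gives

$$|A_j\theta_j|_J\le K\min(\omega_j,\omega_j^{1/p})\,|\theta_j|_j\le K\omega_j^\zeta\,|\theta_j|_j\qquad\text{for }\zeta\in[1/p,1].$$

If $\alpha>1/p$, choose such a $\zeta$ with $0<\zeta<\alpha$. If $\alpha=p=q=1$, take $\zeta=1$ and use $\sum_j\|u_j\|_{L^1}\le C$. In both cases, summing over $j\ge J$ yields

$$|G^{-1}d|_J\le KC\delta^\zeta m^{-\alpha}.$$

Comparison of $\ell_2$ and $\ell_p$ norms gives the bound on $\|e_f\|_{L^2}$.

The support and size bounds of Section 2 give $\|e_f\|_{L^p}\le K|G^{-1}d|_J$ and $|\theta_j(e_f)|_j\le K\|e_f\|_{L^p}$. Since $p,q\ge1$, the triangle inequality applies, and

$$\|\theta(e_f)\|\le K\sum_{j<J}2^{j\alpha}\|e_f\|_{L^p}\le KC\delta^\zeta .$$

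As $\Pi_Jf\in\mathcal F(C)$, the lemma follows. ∎
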